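# Heavy-Load Performance of Receding Horizon Vehicle Routing with Local Tours

Claude

*Autonomous unpublished manuscript*

## Abstract

The Receding Horizon (RH) policy for the planar Dynamic Traveling Repairman Problem repeatedly computes a tour through the waiting demands and services a random fraction $\eta$ of it. It needs no knowledge of the demand process. Its heavy-load constant has only been estimated heuristically, because the demands it leaves behind are dependent. We analyze this constant for asymptotically shortest tours that are *local*, meaning that every fragment has a short border with the rest of the tour.

First, we show that a shortest tour becomes local after an arbitrarily slowly growing number of its edges is replaced. Second, for one vehicle using such tours, we find the exact constant for every $\eta$ when fragments are measured by number of demands. When they are measured by length, we prove the bound conjectured by Pavone, Frazzoli and Bullo. Finally, as $\eta\to0$, the constant tends to $\pi/2$ times that of their Divide & Conquer policy. For bounded service times, this limit holds for any fixed number of vehicles that observe the waiting demands but never communicate. For unmodified shortest tours the conjecture remains open; we prove a bound about 3.9 times larger.

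## I. Introduction

In the $m$-vehicle Dynamic Traveling Repairman Problem ($m$-DTRP) [2], [3], demands arrive at random times and locations, and vehicles must travel to them and provide on-site service. The objective is to minimize the mean system time. Let $\lambda$ be the arrival rate, $f$ the spatial density, $v$ the speed, $\varrho$ the load factor, and $\beta$ the constant of the planar Traveling Salesman Problem (TSP). As $\varrho\to1^-$, system times are naturally expressed as multiples of

$$T_0=\frac{\beta^2\lambda\left[\int f^{1/2}(x)\,dx\right]^2}{m^2v^2(1-\varrho)^2}.$$

We call the multiple the *heavy-load constant* of a policy.

Pavone, Frazzoli and Bullo [1] asked how well one can do without knowing the problem data and without central control. Their single-vehicle Divide & Conquer (DC) policy achieves the constant $1/2$ when $f$ is known, and the constant $1$ when it is not. They also proposed the Receding Horizon (RH) policy, which services a random fraction $\eta$ of a shortest tour and then replans. It was the best fully adaptive policy in their experiments. They conjectured that its constant is at most $1$, and that it improves as $\eta$ decreases, by analogy with the DC policy.

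The difficulty is that the demands left behind have been selected by earlier tours. They are not an independent sample, so the Beardwood–Halton–Hammersley theorem does not apply to them. Later work on fragment-based policies [4] establishes stability but does not identify the constant. For fleets, the distributed policy of [1] requires $f$ and may lose a factor $m$. The policy of [5] learns a partition of the environment instead of assuming $f$, and [6] treats vehicles without communication in light load.

This paper makes three contributions. First, we isolate a geometric property of tours, *locality*, that overcomes the dependence. Using planar separators, we show that a shortest tour through $n$ points can be made local by replacing $r(n)$ edges, for any $r(n)\to\infty$ with $r(n)=o(\sqrt n)$.

Second, we analyze one vehicle using local, asymptotically shortest tours. If fragments are measured by number of demands, as in [4], the constant is exactly

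$$\Phi(\eta)=\eta\Big(\sum_{k\ge1}\sqrt k\,\eta(1-\eta)^{k-1}\Big)^2. \tag{1}$$

This function increases strictly from $\pi/4$ to $1$. If fragments are measured by length, as in [1], the constant is at most $1$.

Finally, with such tours and either kind of fragment, the constant tends to $\pi/4$ as $\eta\to0$. Short horizons therefore help, but do not reach the value $1/2$. For bounded service times the same limit holds when $m$ vehicles run the policy independently. They need no partition, no messages, and no knowledge of $f$ or $\lambda$.

These statements require locality. For unmodified shortest tours we prove only the upper bound $2/\beta^2\approx3.9$.

Section II collects background material, and Section III states the problem. Section IV constructs local tours. Section V treats a single vehicle, Section VI treats short horizons and fleets, and Section VII concludes.

## II. Preliminaries

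The letter $c$ denotes absolute constants. When $1/h$ is an integer, the *$h$-grid* is the partition of $[0,1]^2$ into squares $b$ of side $h$.

### A. Shortest Tours

Let $\mathrm{TSP}(D)$ be the length of a shortest tour through a finite set $D$. For sets in a square of side $h$,

$$\mathrm{TSP}(D)\le h\sqrt{2|D|}+ch,\qquad |\mathrm{TSP}(D)-\mathrm{TSP}(D')|\le ch\sqrt{|D\triangle D'|}. \tag{2}$$

The first bound is due to Few [8]. The second follows from it by monotonicity and by joining tours. For $D\subset[0,1]^2$ and the $h$-grid, one has [9], [13]

$$\Big|\mathrm{TSP}(D)-\sum_b\mathrm{TSP}(D\cap b)\Big|\le c/h. \tag{3}$$

If $D$ consists of $n$ independent uniform points in $[0,1]^2$, then $\mathrm{TSP}(D)/\sqrt n\to\beta$ almost surely [7], and in $L^1$ by (2). Numerically, $\beta\approx0.712$.

### B. Samples from a Density

Let $f$ be a density on $[0,1]^2$. Put

$$I=\int f^{1/2},\qquad f_b=\int_bf,\qquad \omega(\alpha)=\sup\Big\{\int_Uf:\ \mathrm{area}(U)\le\alpha\Big\}.$$

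Then $\omega(\alpha)\to0$ as $\alpha\to0$. The density $f_h$ that equals $f_b/h^2$ on $b$ tends to $f$ in $L^1$ as $h\to0$. Hence $\sum_bh\sqrt{f_b}\to I$.

*Lemma 2.1:* Let $X_1,X_2,\dots$ be independent with density $f$. Fix $K$, and let $\Xi(x,y)=\{X_j:xn<j\le yn\}$.

(i) If $U$ ranges over unions of squares of the $h$-grid with area at most $\alpha$, then

$$\mathbb E\max_U|\Xi(0,K)\cap U|\le Kn\,\omega(\alpha)+\sqrt{Kn}/h.$$

(ii) If $h\to0$ and $nh^2\to\infty$, then

$$\sum_b\mathbb E\sup_{0\le x\le y\le K}\Big|\mathrm{TSP}(\Xi(x,y)\cap b)-\beta h\sqrt{nf_b(y-x)}\Big|=o(\sqrt n).$$

*Proof:* The number of points in $b$ has mean and variance at most $Knf_b$. Since $\sum_b\sqrt{f_b}\le1/h$, part (i) follows.

For (ii), couple the sample with a sample from $f_h$ so that the expected number of differing points is $o(n)$. By (2) and the Cauchy–Schwarz inequality, this changes the sum by $o(\sqrt n)$. We may therefore assume that the points in each square are uniform.

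Given $\delta>0$, each term is then at most $h(\delta\sqrt{nf_b}+C_\delta)$, where $C_\delta$ depends only on $\delta$ and $K$. For large $nf_b$, apply [7] and the law of large numbers to a fine finite net of pairs $(x,y)$, and use monotonicity in the interval. For bounded $nf_b$, use (2). Summing gives at most $\delta\sqrt n+C_\delta/h$. ∎

### C. Planar Separators

The vertices of an $r$-vertex planar graph can be split into sets $S,A_1,A_2$ with $|S|\le\sqrt{8r}$, $|A_i|\le2r/3$, and no edge between $A_1$ and $A_2$ [10]. We use the following known consequence (see [11]).

*Lemma 2.2:* The vertices can be ordered so that, in every initial segment, at most $16\sqrt r$ vertices have a neighbor outside the segment.

*Proof:* List $S$, then order $A_1$ and $A_2$ recursively. The claim follows by induction, since $\sqrt8+16\sqrt{2/3}<16$. ∎

## III. Problem Formulation and Existing Results

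### A. Problem Formulation

There are $m$ vehicles of speed $v$ in a convex set $\mathcal Q\subseteq[0,1]^2$. Demands arrive according to a Poisson process of rate $\lambda$, at independent locations with an arbitrary density $f$ on $\mathcal Q$. On-site service times are i.i.d., have mean $\bar s>0$ and finite second moment, and are revealed only when service starts. **When $m>1$, we assume that they are bounded.** The load factor is $\varrho=\lambda\bar s/m$, and heavy load means that $\lambda\uparrow m/\bar s$.

Initially all vehicles are free. The number of initial demands has finite second moment, and no three of them are collinear.

A demand is *waiting* until its service starts. If $n(t)$ is the number of waiting demands, define

$$\bar T^+=\bar s+\limsup_{t\to\infty}\frac1{\lambda t}\,\mathbb E\int_0^tn(u)\,du,$$

and define $\bar T^-$ with the lower limit. By Little's law, both equal the mean system time for a system in steady state. The upper and lower heavy-load constants are

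$$C^+=\limsup_{\varrho\to1^-}\bar T^+/T_0,\qquad C^-=\liminf_{\varrho\to1^-}\bar T^-/T_0.$$

### B. The RH Policy and Existing Results

A *tour rule* assigns a tour to each finite set. Every vehicle observes the waiting demands and runs Algorithm 1, with its own independent random draws.

---

**Algorithm 1: Receding Horizon (RH) Policy**

**Input:** $\eta\in(0,1)$ and a tour rule.

1. If no demand is waiting, move arbitrarily until one arrives. Let $D$ be the set of waiting demands.
2. Compute a tour of $D$. Place the demands in tour order on a circle of circumference one. The gaps are either proportional to the edge lengths (*fragments by length*) or equal (*fragments by count*).
3. Draw a uniformly random arc of length $\eta$, and *mark* the demands in it.
4. Drive through the marked locations in order, starting from the closer end, and service the demands that are still waiting. If $m>1$, abandon the rest of this route as soon as $n(t)<|D|/2$.
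5. Repeat.

---

An execution of lines 2–3 takes no time and is called an *epoch*. Simultaneous events are processed in a fixed order. Marks are private, so several vehicles may mark the same demand.

Conditionally on the past, each waiting demand is marked with probability $\eta$. If the tour has length $L$, the route has expected length within $c$ of $\eta L$. For fragments by length this is immediate. For fragments by count, each edge is used with probability $\max\{\eta-1/|D|,0\}$.

The policy of [1] is the case of one vehicle, shortest tours, and fragments by length. The bound in [1, Theorem 5.1] involves the area of $\mathcal Q$ in place of $I^2$, so it does not bound $C^+$ uniformly in $f$. The conjecture [1, Eq. (18)] is that $C^+\le1$. Our comparisons with the DC policy refer to its performance guarantee; we use no lower bound over all policies.

### C. Toward a Rigorous Analysis: Local Tours

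A *fragment* is a set of demands that are consecutive on the tour.

*Definition 3.1:* A tour rule is *efficient* if its tours have length at most $\mathrm{TSP}(D)+o(\sqrt{|D|})$, uniformly in $D$. It is *local* if there is a sequence $\gamma_n\to0$ with the following property for all large $n$. For every $D$ with $|D|=n$ and every fragment $F$, there is a union $B$ of at most $\sqrt n$ polygonal curves, of total length at most $\gamma_n\sqrt n$, such that

$$\mathrm{dist}(x,B)\le3\|x-y\|\qquad\text{for all }x\in F,\ y\in D\setminus F. \tag{4}$$

Thus a fragment comes close to the other demands only near a short border $B$. Locality excludes tours such as a tight double spiral, whose two halves are intertwined everywhere.

## IV. Making a Shortest Tour Local

A shortest tour through at least three points, no three of them collinear, is a simple polygon. Algorithm 2 applies to any simple polygon.

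---

**Algorithm 2: Regrouping**

**Input:** a simple polygon $\Gamma$ with vertex set $D$, and an integer $r\ge3$.

1. Cut $\Gamma$ into $r$ closed arcs of equal length, at points that are not in $D$.
2. For each arc $e$, let $V_e$ be the set of points of the plane strictly closer to $e$ than to every other arc. Call two arcs adjacent if their regions share a boundary curve.
3. Order the arcs as in Lemma 2.2.
4. Visit the demands arc by arc, keeping their order within each arc.

---

*Theorem 4.1 (Regrouping):* Let $\Gamma$ have length $L$. Algorithm 2 returns a tour with at most $r$ edges that are not in $\Gamma$. Every fragment of this tour satisfies (4) with $B$ a union of at most $32\sqrt r+2$ arcs, of total length at most $34L/\sqrt r$.

In particular, if $r(n)\to\infty$ and $r(n)=o(\sqrt n)$, then regrouping a shortest tour is an efficient and local rule.

*Proof:* We first check that the adjacency graph is planar. The open set $V_e$ contains the relative interior of $e$, because $\Gamma$ is simple. If $p\in V_e$, the segment from $p$ to a nearest point of $e$ stays in $V_e$. Hence $V_e$ is connected.

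The regions are semialgebraic. A point outside all of them either has two distinct nearest points on $\Gamma$, or lies on the normal to $\Gamma$ at a cut point. These points form a null set, and therefore a finite union of curves and points. The graph is thus the adjacency graph of a planar map with connected regions.

Only the edges joining different arcs can be new, so there are at most $r$ new edges.

Let $F$ be a fragment of the new tour. Either $F$ or its complement is an interval in the linear order of line 4. Let $e_1$ and $e_2$ be the arcs containing the ends of this interval. Consider the initial segment of arcs ending just before $e_1$, and the one ending with $e_2$. Let $B$ consist of $e_1$, $e_2$, and the arcs in either segment that have a neighbor outside that segment. Lemma 2.2 gives the stated size of $B$.

Take $x\in F$ and $y\in D\setminus F$. If either lies on $e_1\cup e_2$, then (4) holds. Otherwise, one of the two initial segments contains exactly one of their arcs. A small generic translate of the segment $xy$ passes through a sequence of adjacent regions, from the region of $x$ to that of $y$. It therefore contains a point $p\in V_e$ for some arc $e$ of $B$. Since $x\in\Gamma$, we have $\mathrm{dist}(p,e)\le\|p-x\|$, and so

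$$\mathrm{dist}(x,e)\le2\|p-x\|\le3\|x-y\|.$$

Finally, the new edges add length at most $\sqrt2\,r$, and a shortest tour has $L\le c\sqrt n$. This proves the last assertion. ∎

*Remark 4.2:* One can also concatenate shortest tours of the squares of an $h$-grid with $1\ll1/h\ll\sqrt n$, in the spirit of [9]. This rule is efficient by (3). It is local, with $B$ formed by the grid lines and the tours of the two squares where the fragment ends.

## V. The Single-Vehicle Receding Horizon Policy

*Theorem 5.1 (Performance of the RH policy in heavy load):* Let $m=1$ and $\eta\in(0,1)$, and let the tour rule be efficient.

(i) If the rule is local and fragments are by count, then $C^-=C^+=\Phi(\eta)$.

(ii) If the rule is local and fragments are by length, then $C^+\le1$.

(iii) Without locality, and for either kind of fragment, $C^+\le2/\beta^2$.

The proof separates two time scales, as in the averaging principle for polling systems [12]. Over a bounded number of epochs the number of waiting demands hardly changes, while their locations are renewed. The three lemmas below hold for every $m$ and will be reused in Section VI.

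### A. Blocks of Epochs

Fix $J$ and put $H=\eta J$. A *block* consists of epochs $0,\dots,J-1$ and ends at epoch $J$. We condition on the state just before the first draw, and measure time from that epoch. We use the following notation.

- $D_i$ is the waiting set at epoch $i$, with $n_i=|D_i|$ and $n=n_0\ge1$.
- $k_i$ is the number of demands marked at epoch $i$.
- $\tau$ is the duration of the block.
- $A(t)$ is the number of arrivals by time $t$, and $A=A(\tau)$.
- $W(t)$ is the vehicle-time spent traveling or idle by time $t$, and $W=W(\tau)$.

The notation $o(\cdot)$ refers to $n\to\infty$ and $\varrho\to1^-$, at any relative rate and uniformly in the starting state. Constants $C$ may depend on everything except that state and $\varrho\in[1/2,1)$.

Let $Z(t)$ be $\bar s\,n(t)$ plus the remaining durations of the services in progress. Then

$$Z(t)-Z(0)=W(t)-m(1-\varrho)t+M(t). \tag{5}$$

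Here the martingale $M(t)$ is $\bar s(A(t)-\lambda t)$ plus the sum of $s-\bar s$ over the service times $s$ started so far. At every epoch, $0\le Z-\bar s\,n_i\le C$.

*Lemma 5.2 (Estimates for one block):* We have $\mathbb E[\tau^2+A^2]\le Cn^2$, and

$$\mathbb E\sup_{t\le\tau}\Big(|Z(t)-Z(0)|^2+|n(t)-n|^2\Big)\le C\big(n+(1-\varrho)^2n^2\big), \tag{6}$$

$$\Big|v\,\mathbb EW-\eta\sum_{i<J}\mathbb E\,\mathrm{TSP}(D_i)\Big|\le cm\sqrt n+o(\sqrt n). \tag{7}$$

*Proof:* The time from epoch $i$ to epoch $i+1$ is at most the sum of a travel time $C\sqrt{n_i}$, at most $n_i$ service times, and one wait for an arrival. Its conditional second moment is at most $Cn_i^2$. The same holds for the number of arrivals during that time. Induction on $i$ gives the first claim.

Routes in progress at time zero have length at most $c\sqrt n+o(\sqrt n)$, by the abandonment rule. For $m=1$ there are none. Between two epochs, each vehicle idles for at most one wait for an arrival. Thus the total idle time has second moment at most $C$, and $\mathbb EW^2\le Cn$.

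At most $n+A$ services start in the block. Hence $\mathbb EM(\tau)^2\le Cn$, and the sum of the squared service times has mean at most $Cn$. Equation (5) and Doob's inequality give (6).

By (6), the event

$$\mathcal E=\Big\{\sup_{t\le\tau}|n(t)-n|<n/3\Big\}$$

has probability $1-o(1)$. On $\mathcal E$, no route planned in the block is abandoned. The distance driven then differs from the distance planned only through the routes in progress at times $0$ and $\tau$. The complement of $\mathcal E$ contributes $o(\sqrt n)$, by the Cauchy–Schwarz inequality. This proves (7). ∎

*Lemma 5.3 (From blocks to system time):* Let $\kappa>0$ and $0<\varepsilon<1/10$. Suppose that for some $J$, all large $n$, and all $\varrho$ near one,

$$\Big|\frac{\lambda\,\mathbb E\tau}{Hn}-1\Big|\le\varepsilon,\qquad v\,\mathbb EW\le(1+\varepsilon)\kappa\beta IH\sqrt n.$$

Then $C^+\le(1+c\varepsilon)\kappa^2$. If also $v\,\mathbb EW\ge(1-\varepsilon)\kappa\beta IH\sqrt n$, then $C^-\ge(1-c\varepsilon)\kappa^2$.

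*Proof:* Put $\theta=\kappa\beta IH/v$ and $\nu=\kappa^2\lambda T_0$, so that $m(1-\varrho)H/\lambda=\theta/\sqrt\nu$. By (5),

$$\mathbb E[Z(\tau)-Z(0)]\le\theta\big[(1+\varepsilon)\sqrt n-(1-\varepsilon)n/\sqrt\nu\big].$$

Combine this with (6) and the inequality $2n^{3/2}\le n\sqrt\nu+n^2/\sqrt\nu$. For $\varrho$ near one and $n$ above a threshold independent of $\varrho$, we obtain

$$\mathbb E[Z(\tau)^2-Z(0)^2]\le\frac{\bar s\theta}{\sqrt\nu}\big[(1+2\varepsilon)\nu n-(1-6\varepsilon)n^2\big]. \tag{8}$$

We may also assume that $\mathbb E[\tau\sup_t|n(t)-n|]\le\varepsilon Hn^2/\lambda$. Call a block *large* if $n$ is above the threshold, and *small* otherwise.

Divide the trajectory into consecutive blocks. Consider those that start by time $t$, and let $U$ be the end of the last one. Let $S_p$ be the expected sum of $n^p$ over the large ones, and let $S'$ be the expected number of small ones. The upper estimates below are first applied to a bounded number of blocks. They are uniform in that number, so all these quantities are finite.

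Each epoch produces a nonempty route with probability at least $\eta$. Such a route ends only after some service has started. The expected number of epochs, and hence $S'$, is therefore at most $C(\mathbb EU+1)$.

A small block contributes at most $C$ to each expectation in Lemma 5.2. Summing (8) gives

$$(1-6\varepsilon)S_2\le(1+2\varepsilon)\nu S_1+C\sqrt\nu\,(S'+1),\qquad(1-\varepsilon)HS_1\le\lambda\,\mathbb EU.$$

Moreover, $\mathbb EU\le t+C\sqrt{S_2+S'}$. For fixed $\varrho$ it follows that $\mathbb EU=t+O(\sqrt t)$ and $S_2=O(t)$. Consequently,

$$\mathbb E\int_0^tn(u)\,du\le(1+2\varepsilon)\frac{HS_2}\lambda+CS'\le\big[(1+c\varepsilon)\nu+C\sqrt\nu\,\big]t+O(\sqrt t).$$

Since $\nu\to\infty$ in heavy load, the upper bound follows.

For the lower bound, note that $\mathbb EZ(U)^2\le C(S_2+S')=O(t)$. Applying (5) to the whole trajectory gives

$$\mathbb EW(U)\le m(1-\varrho)t+O(\sqrt t). \tag{9}$$

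From the start of a small block, with probability bounded away from zero, the system empties within a bounded number of epochs and stays empty for one unit of time. It suffices that no demand arrives for a long enough fixed period. Each such idle period is credited to a bounded number of blocks. Thus

$$S'\le C(\mathbb EW(U)+1)\le C(1-\varrho)t+O(\sqrt t).$$

The hypotheses and (9) now yield

$$(1+\varepsilon)\frac{HS_1}{\lambda}\ge[1-C(1-\varrho)]t-O(\sqrt t),\qquad(1-\varepsilon)\frac{H\sqrt\nu\,S_{1/2}}{\lambda}\le t+O(\sqrt t).$$

The function $g(x)=\min\{x,3\nu\}$ satisfies

$$g(x)\ge g(n)\big(1-|x-n|/n\big),\qquad g(n)\ge\nu\big(3-2\sqrt{\nu/n}\big).$$

Therefore

$$\mathbb E\int_0^Ug(n(u))\,du\ge(1-2\varepsilon)\frac{H\nu}\lambda\big(3S_1-2\sqrt\nu\,S_{1/2}\big)\ge[1-c\varepsilon-C(1-\varrho)]\nu t-O(\sqrt t).$$

Since $g$ is bounded, the interval $[t,U]$ contributes $O(\sqrt t)$. This proves the lower bound. ∎

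### B. Tour Lengths within a Block

Let $Y_i\subseteq D_i$ consist of the demands that were present at epoch $0$ or were marked at an earlier epoch of the block. Thus $D_i\setminus Y_i$ is the set of new arrivals that have never been marked. Let $n\sigma_i$ be the number of arrivals up to epoch $i$.

For a local rule, put $\gamma=\max\{n^{-1/4},\sup_{k\ge n/2}\gamma_k\}$. For any other rule, put $\gamma=n^{-1/4}$. We use the grid with $1/h=\lceil\sqrt{\gamma n}\,\rceil$, for which $h\to0$ and $nh^2\to\infty$. This grid appears only in the analysis.

Say that a square is *cleared* at an epoch if its oldest waiting demand is marked. A square with no waiting demand is declared cleared by an independent coin of probability $\eta$. In either case, the conditional probability is $\eta$.

Let $l$ be the last epoch before $i$ at which $b$ was cleared, with $l=0$ if there is none. Define

$$G_i(b)=i-l,\qquad a_i(b)=\sigma_i-\sigma_l.$$

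Then $G_i(b)$ is distributed as $\min\{G,i\}$, where $\mathbb P[G=k]=\eta(1-\eta)^{k-1}$. Finally, let $p_b$ be the probability weights proportional to $\sqrt{f_b}$.

*Lemma 5.4 (Tour lengths):* For every efficient rule,

$$\mathbb E\,\mathrm{TSP}(D_i)\le I\sqrt{2n}+c\sqrt{\mathbb E|Y_i|}+o(\sqrt n). \tag{10}$$

If the rule is also local, then

$$\mathbb E\Big|\mathrm{TSP}(D_i)-\beta I\sqrt n\sum_bp_b\sqrt{a_i(b)}\Big|\le c\sqrt{\mathbb E|Y_i|}+o(\sqrt n). \tag{11}$$

*Proof:* Between two consecutive epochs, the expected number of arrivals in $b$ is $f_b$ times the expected total. At each later epoch, an unmarked arrival stays unmarked with probability $1-\eta$, wherever it lies. Hence

$$\mathbb E|(D_i\setminus Y_i)\cap b|=f_b\,\mathbb E|D_i\setminus Y_i|\le f_b\,(n+o(n)).$$

Now (2), (3) and Jensen's inequality give (10).

For (11), we may work on $\mathcal E$, since its complement contributes $o(\sqrt n)$. On $\mathcal E$ we have $A\le\sum_{i\le J}n_i\le Kn$, with $K=2(J+1)$.

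Call a square *split* at an epoch if that epoch marks some, but not all, of its waiting demands. By (4), split squares lie within distance $6h$ of $B$. Their total area is at most

$$c\big(\gamma\sqrt n\,h+\sqrt n\,h^2\big)\le c\big(\sqrt\gamma+n^{-1/4}\big)=o(1).$$

By Lemma 2.1(i), the expected number of arrivals lying in a square that is split at some epoch of the block is $o(n)$.

Define

$$D_i'=\bigcup_b\ \Xi\big(\sigma_i-a_i(b),\sigma_i\big)\cap b,$$

where $\Xi$ is formed from the arrivals of the block. An arrival belongs to $D_i'$ if its square has not been cleared since it arrived. It belongs to $D_i\setminus Y_i$ if it has not been marked.

Suppose that these two conditions disagree. At the first epoch at which the arrival is marked or its square is cleared, exactly one of these events occurs. The arrival is still waiting at that epoch, so its square is split. Hence $|D_i\triangle D_i'|$ exceeds $|Y_i|$ by at most a random quantity of mean $o(n)$.

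Apply (2) to replace $D_i$ by $D_i'$, and then apply (3) and Lemma 2.1(ii). The supremum in that lemma allows the windows to depend on the sample in any way. This proves (11). ∎

*Proof of Theorem 5.1:* With one vehicle, $Y_i=D_i\cap D_0$ and $\mathbb E|Y_i|=(1-\eta)^in$. Hence $\eta\sum_i\sqrt{\mathbb E|Y_i|}\le2\sqrt n$. Also,

$$n(\sigma_{i+1}-\sigma_i)=k_i+n_{i+1}-n_i. \tag{12}$$

By (6), this gives $\mathbb E[\sigma_{i+1}-\sigma_i]=\eta+o(1)$, and so $\lambda\,\mathbb E\tau=\mathbb EA=Hn+o(n)$. For a local rule, (7) and (11) give

$$\Big|\frac{v\,\mathbb EW}{\beta IH\sqrt n}-\frac1J\sum_{i<J}\sum_bp_b\,\mathbb E\sqrt{a_i(b)}\Big|\le\frac{c}{IH}+o(1). \tag{13}$$

(i) We have $|k_i-\eta n_i|\le1$. Thus (12) shows that $\max_i|\sigma_i-\eta i|\to0$ in $L^1$. Uniformly in $b$,

$$\mathbb E\sqrt{a_i(b)}=\mathbb E\sqrt{\eta\min\{G,i\}}+o(1).$$

As $J\to\infty$, the average of the right-hand side tends to $\mathbb E\sqrt{\eta G}=\sqrt{\Phi(\eta)}$. Lemma 5.3 applies with this $\kappa$ and every $\varepsilon$.

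(ii) The increment $\sigma_{l+1}-\sigma_l$ contributes to $a_i(b)$ exactly when $b$ is not cleared at epochs $l+1,\dots,i-1$. The increment is known before those draws. Hence

$$\mathbb E\,a_i(b)=\sum_{l<i}(1-\eta)^{i-1-l}\,\mathbb E[\sigma_{l+1}-\sigma_l]\le1+o(1).$$

By Jensen's inequality and (13), the first part of Lemma 5.3 applies with $\kappa=1$.

(iii) Use (10) in place of (11), and take $\kappa=\sqrt2/\beta$. ∎

### C. Discussion

The function $\Phi$ is strictly increasing. Indeed, for $\eta'<\eta$, a geometric variable $G'$ of parameter $\eta'$ can be written as a sum of $G$ independent geometric variables of parameter $\eta'/\eta$. Then $\mathbb E[\eta'G'\mid G]=\eta G$, and the square root is strictly concave. For example, $\Phi(0.5)\approx0.91$ and $\Phi(0.2)\approx0.84$.

The heuristic in [1] treats the waiting demands as a sample from $f$. With local tours they look like a sample only on small patches, and the patches have different ages. Tour length is concave in the age, so this unevenness reduces travel.

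## VI. Short Horizons and Fleets without Communication

### A. The Short-Horizon Limit

*Theorem 6.1 (Short horizons):* Fix $m\ge1$, with bounded service times if $m>1$. Let every vehicle run Algorithm 1 with the same efficient rule, and with either kind of fragment. Then

$$\limsup_{\eta\to0}C^+\le2/\beta^2.$$

If the rule is local, then

$$\lim_{\eta\to0}C^-=\lim_{\eta\to0}C^+=\frac\pi4.$$

*Proof:* Fix $H_0\ge1$ and take $J=\lceil H_0/\eta\rceil$. We take limits first in $n$ and $\varrho$, then in $\eta$, and finally in $H_0$.

*Step 1: fragments contain few new demands.* Let $nu$ be the largest number of arrivals of the block that are marked at a single epoch. We claim that

$$\mathbb Eu^2\le\delta^2+o(1), \tag{14}$$

where $\delta\to0$ as $\eta\to0$ with $H_0$ fixed. For fragments by count, take $\delta=\eta$.

For fragments by length, on $\mathcal E$ the marked demands lie on a curve of length at most $c\eta\sqrt n$. In the grid of side $1/\lceil\sqrt{\eta n}\,\rceil$, this curve meets squares of total area at most $c\sqrt\eta$, for large $n$. Moreover,

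$$\mathbb EA\le\sum_{i<J}\mathbb Ek_i+\mathbb En_J=(H+1)n+o(n).$$

Since $u\le2$ on $\mathcal E$, Markov's inequality and Lemma 2.1(i) give, for every $K$,

$$\mathbb E[u;\mathcal E]\le2(H+1)/K+K\omega(c\sqrt\eta)+\sqrt{K\eta}+o(1).$$

Let $K\to\infty$ sufficiently slowly as $\eta\to0$. Since $\mathbb E[u^2;\mathcal E^c]=o(1)$ by (6), we obtain (14).

*Step 2: the sets $Y_i$ are small on average.* On $\mathcal E$, each vehicle marks a given demand at most once. Counting the marks on initial demands gives

$$\eta\sum_{i<J}\mathbb E|D_i\cap D_0|\le mn+o(n).$$

On $\mathcal E$, the remaining members of $Y_i$ lie on current routes, so there are at most $mnu$ of them. Therefore

$$y:=\frac1{Jn}\sum_{i<J}\mathbb E|Y_i|\le\frac mH+m\delta+o(1). \tag{15}$$

*Step 3: the epochs form a regular clock.* Let $w_l$ be the number of demands of $D_l\setminus Y_l$ marked at epoch $l$. Write

$$w_l=\eta(n_l-|Y_l|)+\xi_l,$$

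where the $\xi_l$ are martingale differences. Every arrival has either been marked or belongs to $D_i\setminus Y_i$. Hence

$$n\sigma_i=\sum_{l<i}\xi_l+\eta\sum_{l<i}(n_l-|Y_l|)+n_i-|Y_i|. \tag{16}$$

Taking expectations at $i=J$ gives

$$\Big|\frac{\lambda\,\mathbb E\tau}{Hn}-1\Big|\le y+\frac1H+o(1). \tag{17}$$

Put $V=n^{-2}\sum_l\mathbb Ew_l^2$. Since $w_l\le nu$, the Cauchy–Schwarz inequality gives $V\le\delta(H+\sqrt V)+o(1)$. Thus $V\le2\delta H+\delta^2+o(1)$. By Doob's inequality, $X=n^{-1}\max_i|\sum_{l<i}\xi_l|$ satisfies $\mathbb EX\le2\sqrt V$.

Subtract (16) at $l=i-G_i(b)$ from (16) at $i$. Up to an error of mean $o(1)$, uniformly in $b$,

$$|a_i(b)-\eta G_i(b)|\le2X+\frac1n\Big(|Y_i|+|Y_l|+\eta\sum_{j=l}^{i-1}|Y_j|\Big).$$

The set $Y_j$ is known before the draw at epoch $j$. Given that past, the event $l\le j$ has probability $(1-\eta)^{i-1-j}$. For $j\ge1$, the event $l=j$ has $\eta$ times this probability. The case $l=0$ contributes at most $c/H$ to the average over $i$. Hence

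$$\frac1J\sum_{i<J}\mathbb E|a_i(b)-\eta G_i(b)|\le4\sqrt V+3y+\frac cH+o(1). \tag{18}$$

*Step 4: conclusion.* In our order of limits, the right-hand sides of (15), (17) and (18) vanish. Moreover, $\eta G$ converges in distribution to an exponential variable of mean one. Therefore

$$\frac1J\sum_{i<J}\mathbb E\sqrt{\eta\min\{G,i\}}\longrightarrow\int_0^\infty\sqrt x\,e^{-x}\,dx=\frac{\sqrt\pi}2.$$

For a local rule, combine (7), (11), (15) and (18), using $|\sqrt a-\sqrt{a'}|\le\sqrt{|a-a'|}$ and Jensen's inequality. For every $\varepsilon$, both parts of Lemma 5.3 then apply with $\kappa=\sqrt\pi/2$, provided that $H_0$ is large and $\eta$ is small. Without locality, use (10) and $\kappa=\sqrt2/\beta$. ∎

### B. Discussion

Since $T_0$ contains the factor $1/m^2$, independent vehicles obtain the full quadratic benefit of a larger fleet. Two vehicles that mark the same demand waste some travel, but never duplicate a service. The wasted fraction of travel vanishes with the horizon.

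The limiting constant does not depend on $m$ or $f$. The horizon needed to approach it may depend on both. The vehicles must also observe all waiting demands, so the policy is free of communication but is not based on local sensing.

## VII. Conclusion

We have analyzed the RH policy in heavy load for local tours, and shown that a shortest tour becomes local after very few edge changes. Table I summarizes the results.

**TABLE I.** Heavy-load constants, in units of $T_0$. All RH entries assume an efficient rule, and bounded service times if $m>1$.

| Policy | Vehicles | Needs $f$ | Constant |
|---|---|---|---|
| DC, many subregions [1] | $1$ | yes | at most $1/2$ |
| DC, one subregion [1] | $1$ | no | at most $1$ |
| Distributed DC, many subregions [1] | $m$ | yes | at most $m/2$ |
| RH, local tours, by count | $1$ | no | exactly $\Phi(\eta)$ |
| RH, local tours, by length | $1$ | no | at most $1$ |
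| RH, local tours, $\eta\to0$ | $m$ | no | exactly $\pi/4$ |
| RH, unmodified shortest tours | $1$, or $m$ with $\eta\to0$ | no | at most $2/\beta^2$ |

The conjecture of [1] for unmodified shortest tours is not settled here. Our proofs use locality only to show that the split squares in Lemma 5.4 have vanishing area. It would therefore suffice to prove this, in probability, for the shortest tours that the policy actually encounters. The exact constant for fragments by length at a fixed horizon also remains open.
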